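\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\R^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\er}{\widehat{\mathcal{R}}_S}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zb}{\bar z}

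\title{How Long Can the Expected Dynamics Shadow Heavy-Tailed SGD?\\ Sharp Bounds on the Geometric Decoupling Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutual information can be removed from worst-case generalization bounds for heavy-tailed dynamics by comparing the learning trajectory with an expected one, which runs on the population risk. For non-convex losses, the known bounds on the uniform distance between the two either grow exponentially with the time horizon $T$ or do not vanish with the sample size $n$. In this work, we allow the two dynamics to use different copies of the $\alpha$-stable noise, $0<\alpha<2$, and we determine how small the distance can then be made. For $T\lesssim n$, it is $n^{-1/2}(T/n)^{\alpha/(2-\alpha)}$, up to a logarithmic factor. For dissipative losses and $T\ge n^2$, it is $n^{-1/2}\exp(\Theta(\log^{1-\alpha/2}T))$, until it reaches order one. The expected dynamics can therefore follow the empirical one for a time $\exp(\Theta(\log^{2/(2-\alpha)}n))$, which exceeds every power of $n$, and in general no longer. The upper bounds are dimension-free and require neither convexity nor hyperbolicity. The lower bounds hold, in sufficiently high dimension, against every data-independent process.
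\end{abstract}

\section{Introduction}

A learning problem is given by a distribution $\mu_z$ on a data space $\mathcal Z$ and a loss $\ell:\Rd\times\mathcal Z\to\R$. One would like to minimize the \emph{population risk} $\risk$, but can only evaluate the \emph{empirical risk} $\er$ of a sample $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$:
\[
\risk(w):=\E_{z\sim\mu_z}\ell(w,z),\qquad \er(w):=\frac1n\sum_{i=1}^n\ell(w,z_i).
\]
When its gradient noise is heavy-tailed, Stochastic Gradient Descent (SGD) is often modeled by a differential equation driven by an $\alpha$-stable L\'evy process $L^\alpha$ \citep{simsekli19}. Running this model on each of the two risks gives the \emph{empirical} and the \emph{expected} dynamics,
\begin{align}
dW^S_t&=-\nabla\er(W^S_t)\,dt+dL^\alpha_t,\label{eq:emp}\\
dY_t&=-\nabla\risk(Y_t)\,dt+dL^\alpha_t.\label{eq:exp}
\end{align}
\c{S}im\c{s}ekli et al.\ \citep{simsekli20} bounded the worst generalization gap along the trajectory of \eqref{eq:emp} through its fractal dimension. Their bound and its successors contain a term measuring the statistical dependence between $S$ and the trajectory, usually a mutual information, which cannot be evaluated. Dupuis and Viallard \citep{dv23} replaced it with the \emph{geometric term} $\sup_{t\le T}\|W^S_t-Y_t\|$. Up to logarithms, they showed that
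\begin{equation}\label{eq:dv}
\sup_{t\le T}\|W^S_t-Y_t\|\lesssim\frac{e^{MT}}{\sqrt n},\qquad\text{and}\qquad \sup_{t\le T}\|W^S_t-Y_t\|^2\lesssim\frac Km+\frac1n,
\end{equation}
for $M$-smooth losses and for $(m,K)$-co-dissipative losses, respectively \citep[Ths.~3 and 13]{dv23}. The first bound is useless beyond $T\approx\log n$. The second does not tend to zero unless $K=0$, that is, unless the loss is strongly convex.

The geometric term matters beyond the generalization gap. If it is small, then training on $n$ points visits the same basins, at the same times and with the same test loss, as training on infinitely many. An agreement of test losses of this kind has been observed in deep learning under the name of \emph{deep bootstrap} \citep{nakkiran21}. We ask how small this term can be for a non-convex loss, and for how long.

Other works leave this question open. The generalization and privacy bounds of \citep{raj23,ds24,dupuis25} concern the law of the dynamics at a single time, and depend on $d$ for pure-jump noise. The same restriction to a single time applies to Wasserstein contraction for non-convex drifts \citep{eberle16,luowang19,monmarche23}. The trajectory bounds of \citep{dupuis24} are explicit for Gaussian noise, and those of \citep{tuci25} assume stability under a common noise. Li and Giessing \citep{li26} compare empirical and population gradient flows at all times, but without noise and when the population flow is eventually contracting. The classical shadowing lemma \citep{pilyugin99} does tolerate instability, but it needs hyperbolicity and a uniformly small perturbation. We have neither: in high dimension, $\sup_w\|\nabla\er(w)-\nabla\risk(w)\|$ can be of order one.

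Our starting point is that the decoupling argument of \citep{dv23} only needs $Y$ to be independent of $S$. It does not need \eqref{eq:emp} and \eqref{eq:exp} to share their noise. We optimize over the coupling and find, informally, that the best dimension-free bound is
\begin{equation}\label{eq:informal}
\sup_{t\le T}\|W^S_t-Y_t\|\approx\frac1{\sqrt n}\times
\begin{cases}
(T/n)^{\alpha/(2-\alpha)},& 1\le T\lesssim n,\\[2pt]
\exp\big(\Theta(\log^{1-\alpha/2}T)\big),& T\ge n^2.
\end{cases}
\end{equation}
The second line, which holds for co-dissipative losses as long as it is below a constant, is our main result. The upper bounds are stated in Sec.~\ref{sec:upper}, together with a generalization bound free of mutual information, and the lower bounds in Sec.~\ref{sec:lower}. App.~\ref{sec:additional} shows that a common noise already fails in polynomial time. The proofs are in the appendices.

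\section{Setting and Notations}

\subsection{Learning Dynamics}

The space $\mathcal Z$ is Polish, and $\ell$ is jointly measurable and integrable in $z$. Both dynamics start from a fixed $w_0\in\Rd$. The norm $\|\cdot\|$ is Euclidean.

\begin{assumption}\label{ass:smooth}
The loss is differentiable in $w$ and, for all $w,w',z$,
\[
\|\nabla\ell(w,z)-\nabla\ell(w',z)\|\le M\|w-w'\|,\qquad \|\nabla\ell(w,z)-\nabla\risk(w)\|\le L.
\]
\end{assumption}

Then \eqref{eq:emp} and \eqref{eq:exp} have a unique solution for each c\`adl\`ag noise path. For long horizons, we add the condition used in \citep[App.~B]{dv23}.

\begin{assumption}[Co-dissipativity]\label{ass:diss}
There are $m>0$ and $K\ge0$ such that, for all $w,w',z$,
\[
\langle\nabla\ell(w,z)-\nabla\ell(w',z),\,w-w'\rangle\ge m\|w-w'\|^2-K.
\]
\end{assumption}

Any smooth Lipschitz loss with added weight decay satisfies both assumptions. There may be arbitrarily many local minima and saddle points.

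\begin{definition}[Shadow]
A \emph{shadow} of $W^S$ is a process $(Y_t)_{t\le T}$, defined jointly with $(S,W^S)$ on a possibly enlarged probability space, which has the law of the solution of \eqref{eq:exp} and is independent of $S$.
\end{definition}

\subsection{Heavy-tailed Properties}

We fix $\alpha\in(0,2)$ and, as in \citep{raj23,ds24}, take the noise rotationally invariant: $\E e^{i\xi\cdot L^\alpha_t}=e^{-t\|\xi\|^\alpha}$. It is then a Brownian motion run with a random clock \citep{sato99}:
\begin{equation}\label{eq:sub}
L^\alpha_t=\beta_{V_t},\qquad \E e^{-uV_t}=e^{-t(2u)^{\alpha/2}}.
\end{equation}
Here $\beta$ is a standard Brownian motion in $\Rd$, and $V$ is an independent increasing L\'evy process such that $V_t$ has the law of $t^{2/\alpha}V_1$. Our rates come from the periods during which this clock is unusually \emph{slow}. The size of the largest jumps plays no role.

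\section{From a Common Noise to an Optimal Coupling}\label{sec:upper}

We begin with short horizons, where dissipativity is not needed.

\begin{theorem}\label{thm:short}
Let Asm.~\ref{ass:smooth} hold, let $T\ge1$ and $\zeta\in(0,1)$, and suppose that
\[
\tau:=\Big(\frac{4\,\Gamma(1+2/\alpha)L^2\,T}{n\zeta^2}\Big)^{\alpha/(2-\alpha)}\le\min\Big\{1,\frac1{4M}\Big\}.
\]
There is a shadow $Y$ such that, with probability at least $1-\zeta$ and for an absolute constant $C$,
\[
\sup_{t\le T}\|W^S_t-Y_t\|\le CL\,\tau\sqrt{\frac{\log(4T/(\tau\zeta))}n}.
\]
\end{theorem}

For fixed $T$ the rate is $n^{-(2+\alpha)/(4-2\alpha)}$, up to a logarithm, which is faster than $n^{-1/2}$. The proof hides the difference between the drifts in the noise, by a change of measure. The cost of doing so accumulates in time, and the method stops at $T\approx n$. The next theorem goes far beyond this point.

\begin{theorem}[Main result]\label{thm:main}
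Let Asms.~\ref{ass:smooth} and \ref{ass:diss} hold. There is a constant $C$, depending only on $(L,M,m,K)$, with the following property. For all $n,d\ge1$, $T\ge1$ and $\zeta\in(0,1)$, there is a shadow $Y$ such that, with probability at least $1-\zeta$,
\begin{equation}\label{eq:main}
\sup_{t\le T}\|W^S_t-Y_t\|\le\varepsilon:=\frac{\Lambda^2\exp\big(C\Lambda^{1-\alpha/2}\big)}{\sqrt n},\qquad\Lambda:=\log\frac{eT}\zeta.
\end{equation}
The same bound holds, over the steps with $ih\le T$, for the discrete algorithm
\begin{equation}\label{eq:euler}
W_i=W_{i-1}-h\nabla\er(W_{i-1})+L^\alpha_{ih}-L^\alpha_{(i-1)h}
\end{equation}
and its expected counterpart, for every step size $h\le\min\{1,m/(2M^2)\}$.
\end{theorem}

Compared with \eqref{eq:dv}, the factor $e^{MT}$ has become $T^{o(1)}$ and the term $K/m$ has disappeared. For $T$ polynomial in $n$, the distance is $n^{-1/2+o(1)}$.

The coupling is obtained by duality, so it is not explicit and may look into the future of $W^S$. The proof has three stages.
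\begin{enumerate}
\item With high probability, each time block of length $B\approx\Lambda^{1-\alpha/2}$ contains a delayed Brownian motion of variance $1/B$. We condition on the rest of the noise.
\item The conditional law of the path over $J$ blocks satisfies a Cheeger inequality for the uniform norm, with the dimension-free constant $e^{CB}J^{1/6}$.
\item The effects of a drift perturbation on $D$ consecutive blocks add up like a martingale, hence to $\sqrt D$. As $D^{1/6}\sqrt D\ll D$, averaging over windows of $D$ blocks gives an inequality that improves itself and removes the power of $J$. It implies the existence of the coupling.
\end{enumerate}
Several tools are borrowed. Steering one solution onto another by a change of measure is due to \citep{atw06}; see also \citep{ac23}. Conditioning on the clock $V$ to apply Gaussian methods comes from \citep{zhang13,ww14}. We also use an integration by parts in the style of Bismut \citep{bismut84}, a F\"ollmer-type drift \citep{lehec13}, and the passage from gradient bounds to couplings of \citep{kuwada10}. Following the conditional measure of a set as a martingale is familiar from stochastic localization \citep{eldan13}. To our knowledge, the second and third stages are new.

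Th.~\ref{thm:main} gives a bound of the fractal type in which the complexity is measured on the observed trajectory $\mathcal W:=\{W^S_t:t\le T\}$. Let $N_r(\mathcal W)$ be the least number of closed balls of radius $r$, with rational centers, that cover $\mathcal W$.

\begin{corollary}\label{cor:gen}
In the setting of Th.~\ref{thm:main}, assume that $\ell(w,z)$ is $\sigma$-sub-Gaussian for every $w$. With probability at least $1-2\zeta$,
\[
\sup_{w\in\mathcal W}\big(\risk(w)-\er(w)\big)\le3L\varepsilon+\sigma\sqrt{\frac{2\log(N_\varepsilon(\mathcal W)/\zeta)}n}.
\]
\end{corollary}

The theorem contains more than this corollary. For any Lipschitz test metric $f$, the whole learning curve $t\mapsto f(W^S_t)$ stays within $\Lip(f)\,\varepsilon$ of a learning curve of the infinite-data dynamics.

\section{Optimality Through Quiet Periods of the Noise}\label{sec:lower}

A single problem shows that both theorems are sharp. Let $z$ be uniform on $\{-1,1\}$, let $w_0=0$, and set
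\begin{equation}\label{eq:example}
\ell(w,z):=\Phi(w_1)-zw_1+\frac12\sum_{j=2}^dw_j^2,\qquad
\Phi'(x):=\begin{cases}-x,&|x|\le16,\\ x-32\sgn x,&|x|\ge16.\end{cases}
\end{equation}
This is a double well, tilted by the data. Both assumptions hold with $(L,M,m,K)=(1,1,\frac12,2048)$.

\begin{theorem}\label{thm:lower}
Consider the problem \eqref{eq:example}. There are $c>0$ and $n_0$, depending only on $\alpha$, such that the following holds for $n\ge n_0$, $T\ge1$ and $d\ge d_0(\alpha,n,T)$. For \emph{every} c\`adl\`ag process $Y$ independent of $S$, with probability at least $1/4$,
\[
\sup_{t\le T}\|W^S_t-Y_t\|>
\begin{cases}
c\,n^{-1/2}(T/n)^{\alpha/(2-\alpha)},&T\le n,\\[2pt]
c\min\big\{1,\ n^{-1/2}\exp\big(c\log^{1-\alpha/2}(T/n)\big)\big\},&T\ge n.
\end{cases}
\]
For $T\le n$ one may take $d_0=1$.
\end{theorem}

Fix $\zeta<1/4$. The first line matches Th.~\ref{thm:short} up to a factor $O(\sqrt{\log n})$. For $T\ge n^2$, the second matches Th.~\ref{thm:main} up to the constant in the exponent, until the distance is of order one. In particular, let $T^*$ be the longest time for which a fixed small precision can be guaranteed in all dimensions, over the problems with the above constants. Then
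\[
\log T^*\asymp(\log n)^{2/(2-\alpha)}.
\]
For Cauchy noise, $T^*=n^{\Theta(\log n)}$. Since $Y$ is arbitrary in Th.~\ref{thm:lower}, no other data-independent reference process improves on these rates.

The exponent has a simple origin. A period of length $B$ during which the clock runs at speed $1/B$ has probability about $\exp(-B^{2/(2-\alpha)})$. At its end, only a fraction $e^{-B}$ of the mass is near the top of the barrier, while the data shift a mass $n^{-1/2}$ from one well to the other. Undoing this shift requires displacements of size $e^B/\sqrt n$. The shadow cannot move these periods elsewhere, because in high dimension the other coordinates reveal them.

In both regimes, heavier tails make the geometric term \emph{larger}. This is opposite to their effect on the fractal dimension.

\section{Conclusion}

We have determined the best dimension-free size of the geometric decoupling term for heavy-tailed dynamics. With the right coupling, it stays close to $n^{-1/2}$ at all polynomial times for dissipative non-convex losses, and it breaks down at a quasi-polynomial time set by the tail-index. The results have three limits. The lower bounds concern the geometric term, and do not say that the generalization gap is large. The constant in Th.~\ref{thm:main} grows quickly with $M$ and $K/m$. Finally, the long-time lower bound uses a dimension that grows with $T$, and we do not know the optimal rate for fixed $d$. Anisotropic and mini-batch noise also remain to be treated.

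\newpage
\appendix

\noindent The appendix has three parts.
\begin{itemize}
\item App.~\ref{sec:background} states the known results that we use.
\item App.~\ref{sec:additional} shows that Th.~\ref{thm:main} needs both the change of coupling and dissipativity.
\item App.~\ref{sec:proofs} contains the proofs.
\end{itemize}

\section{Technical Background}\label{sec:background}

\subsection{Controls and Changes of Measure}

Let $\beta$ be a Brownian motion for a filtration $(\F_t)$, on a bounded time interval. A \emph{control} is a progressive $\Rd$-valued process $c$, and its \emph{energy} is $\int\|c\|^2$. Suppose that the energy is at most a constant $R$. Girsanov's theorem says that $\beta+\int_0^\cdot c$ is a Brownian motion under the measure with density
\[
\Ec(c):=\exp\Big(-\int c\cdot d\beta-\frac12\int\|c\|^2\Big).
\]
Moreover, $\E\exp(u\int c\cdot d\beta)\le e^{u^2R/2}$ for all $u\in\R$. If $c$ vanishes up to a stopping time, the last bound also holds conditionally on the past of that time. For any control, the Kullback--Leibler divergence of the law of $\beta+\int_0^\cdot c$ with respect to Wiener measure is at most $\frac12\E\int\|c\|^2$ \citep[Prop.~1]{lehec13}.

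\subsection{Concentration of the Gradient}

Let $\delta_S:=\nabla\risk-\nabla\er$. It is $2M$-Lipschitz and bounded by $L$. For fixed $w$, we have $\E\|\delta_S(w)\|^2\le L^2/n$ and, by \citep[Th.~3.5]{pinelis94}, $\Pb(\|\delta_S(w)\|>r)\le2e^{-nr^2/(2L^2)}$. Hence, for an absolute constant $C_0$ and every random point $\xi$ independent of $S$,
\begin{equation}\label{eq:pinelis}
\big(\E\|\delta_S(\xi)\|^p\big)^{1/p}\le C_0L\sqrt{p/n},\qquad p\ge1.
\end{equation}

\subsection{Couplings}\label{sec:couplings}

Let $P,Q$ be probability measures on a Polish metric space, and let $\Ac^r$ be the closed $r$-neighborhood of $\Ac$. Strassen's theorem \citep[Th.~11.6.2]{dudley02} states that if $P(\Ac)\le Q(\Ac^r)+\eta$ for every closed $\Ac$, then under some coupling the distance exceeds $r$ with probability at most $\eta$.

If $Q$ and $\eta$ depend measurably on a parameter, the coupling can be chosen measurably, at the price of replacing $r$ by $2r$. Indeed, optimal plans for the continuous cost $\min\{1,(\mathrm{dist}/r-1)_+\}$ admit a measurable selection \citep[Cor.~5.22]{villani09}, and their cost is at most $\eta$.

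\subsection{Harris' Theorem}\label{sec:harris}

Let $P$ be a Markov kernel such that $P\mathcal V\le\gamma\mathcal V+K'$, with $\mathcal V\ge0$ and $\gamma<1$. Suppose that $P(x,\cdot)\ge a\nu$ whenever $\mathcal V(x)\le R$, for some probability $\nu$, some $a>0$ and some $R>2K'/(1-\gamma)$. Then $P$ has an invariant law $\nu_\infty$, and $|P^tf(x)-\nu_\infty(f)|\le Ce^{-ct}(1+\mathcal V(x))$ for $|f|\le1$. The constants $C,c>0$ depend only on $(\gamma,K',a,R)$ \citep{hm11}.

\section{Additional Results}\label{sec:additional}

The constant term in the second bound of \eqref{eq:dv} cannot be removed as long as the noise is shared.

\begin{proposition}\label{prop:sync}
In the problem \eqref{eq:example}, in any dimension, drive \eqref{eq:emp} and \eqref{eq:exp} with the same noise. There is $C=C(\alpha)$ such that $\sup_{t\le n^C}\|W^S_t-Y_t\|\ge1$ with probability tending to one as $n\to\infty$.
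\end{proposition}

Without dissipativity, no coupling reaches super-polynomial times.

\begin{proposition}\label{prop:linear}
Let $d=1$ and $\ell(w,z)=-zw$, with $z$ uniform on $\{-1,1\}$. There is $C=C(\alpha)$ such that, for large $n$ and $T\ge Cn^{1/2+1/\alpha}$, every c\`adl\`ag $Y$ independent of $S$ satisfies $\Pb(\sup_{t\le T}|W^S_t-Y_t|>1)\ge1/4$.
\end{proposition}

\section{Postponed Proofs}\label{sec:proofs}

\subsection{Proof of Th.~\ref{thm:short}}

Let $Y$ solve \eqref{eq:exp} with the noise $\beta_{V_t}$, independent of $S$. Put $t_k=k\tau$ and $J=\lceil T/\tau\rceil\le2T/\tau$. Let $\widetilde W$ solve \eqref{eq:emp} with the noise $\beta_{V_t}+\int_0^{V_t}c$, where, with $\Delta:=\widetilde W-Y$,
\[
c:=-\frac{\Delta_{t_k}}{V_{t_{k+1}}-V_{t_k}}\quad\text{on }(V_{t_k},V_{t_{k+1}}],\qquad 0\le k<J.
\]
Given $(S,V)$, this is a control for $\beta$. For $t\in[t_k,t_{k+1}]$,
\[
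\Delta_t=\frac{V_{t_{k+1}}-V_t}{V_{t_{k+1}}-V_{t_k}}\Delta_{t_k}+\int_{t_k}^t\big(\nabla\risk(Y_s)-\nabla\er(\widetilde W_s)\big)ds.
\]
Let $\rho_k:=\int_{t_k}^{t_{k+1}}\|\delta_S(Y_s)\|ds$, and let $\Delta^*_k$ be the supremum of $\|\Delta\|$ on the interval. The last integral has norm at most $\Delta^*_k/4+\rho_k$, because $M\tau\le1/4$. Therefore
\[
\Delta^*_k\le\tfrac43(\|\Delta_{t_k}\|+\rho_k),\qquad\|\Delta_{t_{k+1}}\|\le\tfrac13\|\Delta_{t_k}\|+\tfrac43\rho_k.
\]
This has two consequences. First, $\sup_t\|\Delta_t\|\le4\max_k\rho_k$. By \eqref{eq:pinelis} and Markov's inequality with $p=\log(4T/(\tau\zeta))$, this is at most $4eC_0L\tau\sqrt{p/n}$, outside an event of probability $Je^{-p}\le\zeta/2$.

Second, $\E[\rho_k^2\mid V]\le\tau^2L^2/n$, so that $\E[\|\Delta_{t_k}\|^2\mid V]\le4\tau^2L^2/n$. By \eqref{eq:sub}, $\E V_\tau^{-1}=\int_0^\infty\E e^{-uV_\tau}du=\frac12\Gamma(1+2/\alpha)\tau^{-2/\alpha}$. Thus
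\[
\frac12\E\int\|c\|^2\le\frac{2\,\Gamma(1+2/\alpha)L^2T}{n}\,\tau^{1-2/\alpha}=\frac{\zeta^2}2.
\]
By Pinsker's inequality, the laws of $(S,\widetilde W)$ and $(S,W^S)$ are within $\zeta/2$ in total variation. A maximal coupling, conditionally on $S$, gives $W^S=\widetilde W$ with probability at least $1-\zeta/2$. \qed

\subsection{Technical Lemmas}\label{sec:lemmas}

Until the end of App.~\ref{sec:mainproof}, $C$ denotes a constant that depends only on $(L,M,m,K)$. Given an integer $B\ge2$, the letter $A$ denotes a quantity of the form $e^{CB}$. Both may grow from line to line.

Fix $h\le\min\{1,m/(2M^2)\}$ and $q:=\lceil1/h\rceil$. Then $1\le qh\le2$, and $Mh\le1/2$ because $m\le M$. Let $i_k:=kBq$, and cut the $N:=i_J$ steps into $J$ \emph{blocks} $I_k:=\{i_{k-1}+1,\dots,i_k\}$.

\begin{definition}
A \emph{lagging clock} is a nondecreasing sequence $(\kappa_i)_{0\le i\le N}$, with $\kappa_{i_k}=k$, such that each block has an index $o_k\in[i_{k-1},i_k-q]$ satisfying
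\[
\kappa_{o_k+j}\le k-1+j/q\quad(0\le j\le q),\qquad\kappa_{o_k+q}=k.
\]
\end{definition}

Such a clock moves only during one window of $q$ steps in each block. There it stays behind the linear clock, and catches up at the end.

\begin{lemma}[Extraction]\label{lem:extract}
There is an event determined by $V$, of probability at least $1-J\exp(-\frac12(B-1)^{2/(2-\alpha)})$, on which the following holds. Given $V$, the increments $(L^\alpha_{ih}-L^\alpha_{(i-1)h})_{i\le N}$ have the law of $(\omega_i+B^{-1/2}(\beta_{\kappa_i}-\beta_{\kappa_{i-1}}))_{i\le N}$, where $\kappa$ is a lagging clock determined by $V$, and $\omega$ is independent of the Brownian motion $\beta$.
\end{lemma}

\begin{proof}
We treat the first block; the others are translates. Put $v_i:=V_{ih}$, and require $v_{Bq}-v_q>1$. Chernoff's bound with $2u=t^{2/(2-\alpha)}$ in \eqref{eq:sub} gives $\Pb(V_t\le1)\le\exp(-\frac12t^{2/(2-\alpha)})$. As $(B-1)qh\ge B-1$, the stated probability follows.

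Let $i^*$ be the first maximizer of $v_i-i/(Bq)$ over $0\le i\le Bq$. The requirement forces $i^*>q$, and maximality gives $B(v_{i^*}-v_i)\ge(i^*-i)/q$ for $i\le i^*$. Set $\kappa_i:=(1-B(v_{i^*}-v_i))_+$ for $i\le i^*$, and $\kappa_i:=1$ for $i\ge i^*$. This is a lagging clock with $o_1=i^*-q$, and $(\kappa_i-\kappa_{i-1})/B\le v_i-v_{i-1}$. Given $V$, the increments of $L^\alpha$ are independent Gaussians with covariance $(v_i-v_{i-1})I_d$. Take for $\omega_i$ independent Gaussians with the remaining variance.
\end{proof}

We now fix a deterministic lagging clock $\kappa$ and a deterministic sequence $\omega$. No estimate will depend on them. A \emph{drift} is a $C^1$ and $M$-Lipschitz map $b$ with $\langle b(x)-b(y),x-y\rangle\le K-m\|x-y\|^2$. The \emph{chain with drift $b$ and control $c$} is
\begin{equation}\label{eq:chain}
X_i=X_{i-1}+hb(X_{i-1})+\omega_i+B^{-1/2}\int_{\kappa_{i-1}}^{\kappa_i}(d\beta_s+c_s\,ds),
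\end{equation}
with deterministic $X_0$. Here $(\F_s)_{s\le J}$ is the augmented filtration of $\beta$, so $X_i$ is $\F_{\kappa_i}$-measurable. Block $k$ corresponds to $s\in(k-1,k]$. If $c$ has bounded energy, then the law of the chain under the weight $\Ec(c)$ is that of the uncontrolled chain. Below, $b$ and $b'$ are drifts with $\sup\|b-b'\|\le L$.

\begin{lemma}[Bounded gap]\label{lem:gap}
Let $X,X'$ have drifts $b,b'$ and controls $c,c'$, with $\int_{k-1}^k\|c-c'\|^2\le R^2B$ for all $k$. Then $\|X_i-X'_i\|\le\|X_j-X'_j\|+C(1+R)$ for $j\le i$.
\end{lemma}

\begin{proof}
Let $\Psi(x):=x+hb(x)$ and $r:=\sqrt{2K/m}$. If $\|x-y\|\ge r$, then
\[
\|\Psi(x)-\Psi(y)\|^2\le(1-mh+M^2h^2)\|x-y\|^2\le(1-mh/4)^2\|x-y\|^2.
\]
If $\|x-y\|\le r$, then $\|\Psi(x)-\Psi(y)\|\le2r$. So $e_i:=(\|X_i-X'_i\|-2r)_+$ satisfies
\[
e_i\le(1-mh/4)\,e_{i-1}+hL+B^{-1/2}\int_{\kappa_{i-1}}^{\kappa_i}\|c-c'\|.
\]
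Over one block the last terms sum to at most $R$, and a whole block contracts by the factor $e^{-m/4}$ or better. Summing the geometric series concludes the proof.
\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
Let $X'$ have drift $b'$ and control $a$. Fix a block $k$ and an $\F_{k-1}$-measurable point $y$. There is a control $c^y$ on $(k-1,k]$, constant on each of its $q$ subintervals of length $1/q$, such that the chain $Z^y$ with drift $b$, control $a+c^y$ and $Z^y_{i_{k-1}}=y$ has the following properties in block $k$.
\begin{enumerate}
\item[(i)] $Z^y_{o_k+q}=X'_{o_k+q}$. If $b=b'$, the two chains agree from then on.
\item[(ii)] $\|c^y\|\le C\sqrt B\,(1+\|y-X'_{i_{k-1}}\|)$.
\item[(iii)] $c^y$ and $Z^y_i$ are $C^1$ functions of $y$, with derivatives bounded by $A$.
\item[(iv)] If $b=b'$ and $y=X'_{i_{k-1}}$, then $c^y=0$.
\end{enumerate}
\end{lemma}

We say that $Z^y$ is \emph{steered to $X'$ in block $k$}.

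\begin{proof}
Write $o=o_k$, $\Delta:=Z^y-X'$ and $u_j:=h(b(Z^y_{o+j-1})-b'(X'_{o+j-1}))$. On the $j$-th subinterval, set
\[
c^y:=-\sqrt B\,(\Delta_o+q\,u_j).
\]
Since $\kappa_{o+j-1}\le k-1+(j-1)/q$, this value is known at the start of the subinterval. The definition is therefore not circular, and gives a control. Let $\chi_{j,l}\in[0,1]$ be the fraction of the $l$-th subinterval that lies before $\kappa_{o+j}$. It is deterministic and vanishes for $l>j$, so
\begin{equation}\label{eq:steer}
\Delta_{o+j}=\Big(1-\frac1q\sum_{l\le j}\chi_{j,l}\Big)\Delta_o+\sum_{l\le j}(1-\chi_{j,l})\,u_l.
\end{equation}
As $\chi_{q,l}=1$ for all $l$, we get (i).

The clock does not move between $i_{k-1}$ and $o$, so Lem.~\ref{lem:gap} gives $\|\Delta_o\|\le\|y-X'_{i_{k-1}}\|+C$. Also $\|u_l\|\le h(M\|\Delta_{o+l-1}\|+L)$. Gr\"onwall's lemma applied to \eqref{eq:steer} yields $\|\Delta_{o+j}\|\le e^{2M}(\|\Delta_o\|+2L)$, and (ii) follows.

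For (iii), differentiate \eqref{eq:chain} outside the window and \eqref{eq:steer} inside it, noting that $X'$ does not depend on $y$. Gr\"onwall's lemma gives $\|\nabla_yZ^y_i\|\le(1+Mh)^{Bq}\le e^{2MB}$, and the bound for $c^y$ follows from its definition. Property (iv) holds by induction on $j$.
\end{proof}

\subsection{A Cheeger Inequality on Path Space}

We equip $(\Rd)^N$ with the norm $\max_i\|x_i\|$. A \emph{test function} is a $C^1$ map $F:(\Rd)^N\to[0,1]$ such that $\Lip(F):=\sup_x\sum_i\|\nabla_iF(x)\|$ is finite. For the uncontrolled chain $X$ with drift $b$, define
\[
\Per(F):=\E\sum_{i=1}^N\|\nabla_iF(X)\|.
\]
We also fix a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\psi'\le2$.

\begin{proposition}\label{prop:cheeger}
For every test function $F$ and every starting point,
\[
\E|F(X)-\E F(X)|\le AJ^{1/6}\Per(F).
\]
\end{proposition}

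\begin{proof}
We first show that every test function $G$, evaluated at $X$, satisfies
\begin{equation}\label{eq:sets}
\min\{\Pb(G=0),\Pb(G=1)\}\le AJ^{1/6}\Per(G)+8\,\E[G(1-G)].
\end{equation}
Replacing $G$ by $1-G$ if necessary, we assume that $\E G\le1/2$.

\medskip\noindent\textbf{Step 1: a control of energy one that raises $G$.}
The martingale $G_s:=\E[G(X)\mid\F_s]$ is continuous, and $dG_s=\eta_s\cdot d\beta_s$ for some control $\eta$. Define
\[
\tau_1:=J\wedge\inf\{s:G_s=\tfrac12\},\qquad\tau_2:=J\wedge\inf\Big\{s\ge\tau_1:\int_{\tau_1}^s\|\eta\|^2=\tfrac14\Big\}.
\]
The event $\Omega_1:=\{G_{\tau_1}=\frac12\}$ is in $\F_{\tau_1}$ and contains $\{G=1\}$. Outside it, $\tau_1=J$. Let $\Qb$ be the measure with density process $1+G_{s\wedge\tau_2}-G_{s\wedge\tau_1}\in[\frac12,\frac32]$. It agrees with $\Pb$ on $\F_{\tau_1}$. Under $\Qb$, the process $\tilde\beta:=\beta-\int_0^\cdot a$ is an $(\F_s)$-Brownian motion, where
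\[
a_s:=\one_{\{\tau_1<s\le\tau_2\}}\frac{\eta_s}{\frac12+G_s},\qquad\int_0^J\|a\|^2\le1.
\]
The gain $\gamma:=\E_\Qb G(X)-\E G(X)$ equals $\E(G_{\tau_2}-G_{\tau_1})^2$, which is at least $\frac14\Pb(\tau_2<J)$. A variable in $[0,1]$ has variance at most $\frac14$, so $\E(G_J-G_{\tau_2})^2\le\frac14\Pb(\tau_2<J)\le\gamma$. Hence
\begin{equation}\label{eq:gain}
2\gamma\ge\E(G_J-G_{\tau_1})^2=\E\big[\one_{\Omega_1}(G-\tfrac12)^2\big]\ge\tfrac14\Pb(\Omega_1)-\E[G(1-G)].
\end{equation}

\medskip\noindent\textbf{Step 2: removing the control, two blocks at a time.}
We work under $\Qb$, with chains driven by $\tilde\beta$. The original chain $X$ now has control $a$. If $\bar X$ is the uncontrolled one, then $\gamma=\E_\Qb[G(X)-G(\bar X)]$.

For $1\le k\le J$, let $Z^k$ equal $\bar X$ before block $k$, be steered to $X$ in block $k$, and equal $X$ afterwards. Then $Z^1=X$, and we put $Z^{J+1}:=\bar X$. Let $\bar c^k$ be the total control of $Z^k$ in block $k$. For $u\in[0,1]$, let $Z^{k,u}$ be the chain that
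\begin{itemize}
\item equals $\bar X$ before block $k$, and has control $u\bar c^k$ in block $k$;
\item if $k<J$, is steered to $X$ in block $k+1$, and equals $X$ afterwards.
\end{itemize}
Then $Z^{k,0}=Z^{k+1}$ and, by Lem.~\ref{lem:steer}(iv), $Z^{k,1}=Z^k$. Let $c^{k,u}$ be the control of $Z^{k,u}$ on $[0,J]$. We record three facts.

(a) \emph{The energy of $c^{k,u}$ is at most $CB$.} By Lem.~\ref{lem:gap}, $X$ and $\bar X$ stay within distance $C$. So $\bar c^k$ has energy at most $CB$, by Lem.~\ref{lem:steer}(ii). By Lem.~\ref{lem:gap} again, $Z^{k,u}_{i_k}$ is within $C$ of $X_{i_k}$, so the same holds in block $k+1$. After that, the control is $a$.

(b) \emph{The energy of $\partial_uc^{k,u}$ is at most $A$, and $\|\partial_uZ^{k,u}_i\|\le A\,\one\{i\in I_k\cup I_{k+1}\}$}, where $I_{J+1}:=\emptyset$. This follows from Gr\"onwall's lemma in block $k$, and from Lem.~\ref{lem:steer}(iii) in block $k+1$.

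(c) \emph{The control $c^{k,u}$ vanishes on $[0,\tau_1]$.} Indeed, $a$ vanishes there. Moreover, if a steering begins at a time $s\le\tau_1$, then it begins with a zero gap, and its correction is zero by Lem.~\ref{lem:steer}(iv).

The integral $\mathcal I_u:=\int c^{k,u}\cdot d\tilde\beta$ is a $C^1$ function of $u$. This is because it is linear in $u$ on block $k$, and the correction in block $k+1$ is piecewise constant. We have
\[
\sup_ue^{6\mathcal I_u}\le e^{6\mathcal I_0}+6\int_0^1e^{6\mathcal I_u}|\partial_u\mathcal I_u|\,du.
\]
Write $\Ec_u:=\Ec(c^{k,u})$, computed with $\tilde\beta$. By (a)--(c) and the Cauchy--Schwarz inequality, we obtain $\E_\Qb[\sup_u\Ec_u^{-6}\mid\F_{\tau_1}]\le A$. Outside $\Omega_1$ we have $\Ec_u=1$. With $\Theta:=(16AJ)^{1/6}$, the event $\mathcal B_k:=\{\inf_u\Ec_u<1/\Theta\}$ thus satisfies $\Qb(\mathcal B_k)\le\Pb(\Omega_1)/(16J)$. By (b),
\[
|G(Z^k)-G(Z^{k+1})|\le\one_{\mathcal B_k}+A\Theta\int_0^1\Ec_u\sum_{i\in I_k\cup I_{k+1}}\|\nabla_iG(Z^{k,u})\|\,du.
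\]
Under the weight $\Ec_u$, the chain $Z^{k,u}$ has the law of the uncontrolled chain. Taking expectations and summing over $k$, we get
\[
\gamma\le\tfrac1{16}\Pb(\Omega_1)+2A\Theta\Per(G).
\]
Together with \eqref{eq:gain} and $\Pb(G=1)\le\Pb(\Omega_1)$, this proves \eqref{eq:sets}.

\medskip\noindent\textbf{Step 3: level sets.}
Apply \eqref{eq:sets} to $G=\psi((F-t)/r)$, with $r>0$, and integrate over $t\in\R$. Since $G(1-G)\le\frac14\one\{t<F<t+r\}$,
\[
\int\min\{\Pb(F\le t),\Pb(F\ge t+r)\}\,dt\le AJ^{1/6}\Per(F)+2r.
\]
As $r\downarrow0$, the left side tends to the mean absolute deviation of $F(X)$ from a median. This is at least $\frac12\E|F(X)-\E F(X)|$.
\end{proof}

\subsection{Removing the Dependence on the Horizon}

Let $F$ be a test function, and let $X$ be the uncontrolled chain. Put $p_k:=\sum_{i\in I_k}\|\nabla_iF(X)\|$ and $F_k:=\E[F(X)\mid\F_k]$. Let $H_k$ be the gradient, at $y=X_{i_k}$, of
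\begin{equation}\label{eq:restart}
y\longmapsto\E\big[F(X_1,\dots,X_{i_k},X^y_{i_k+1},\dots,X^y_N)\mid\F_k\big],
\end{equation}
where $X^y$ is the uncontrolled chain restarted from $y$ at step $i_k$. In particular $H_J=0$. The variable $F_k$ is a test function of $(X_1,\dots,X_{i_k})$, with
\begin{equation}\label{eq:gradFk}
\nabla_iF_k=\E[\nabla_iF(X)\mid\F_k]+\one_{\{i=i_k\}}H_k.
\end{equation}

\begin{proposition}\label{prop:key}
We have $\|H_k\|\le A(1+\Lip(F))$ for all $k$. Moreover, for every $\lambda\ge1$,
\[
\sum_{k=0}^J\E\|H_k\|\le A\lambda^{3/2}\big(\Per(F)+Je^{-\lambda}\big).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: one block.} Let $k<J$, and let $\mathbf e$ be an $\F_k$-measurable unit vector with $H_k\cdot\mathbf e=\|H_k\|$. Take $y=X_{i_k}+t\mathbf e$, and steer to $X$ in block $k+1$. By Girsanov's theorem, \eqref{eq:restart} equals
\[
\E\big[\Ec(c^y)\,F\big((X_i)_{i\le i_k},(Z^y_i)_{i\in I_{k+1}},(X_i)_{i>i_{k+1}}\big)\mid\F_k\big].
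\]
The control is piecewise constant, bounded for $|t|\le1$, and has a bounded derivative in $t$. So we may differentiate under the expectation at $t=0$, where $c^y=0$. This gives
\begin{equation}\label{eq:bismut}
\|H_k\|\le A\,\E[p_{k+1}\mid\F_k]+\E[F(X)g_{k+1}\mid\F_k],\qquad g_{k+1}:=-\int_k^{k+1}\partial_tc^y|_{t=0}\cdot d\beta.
\end{equation}
The integrand is bounded by $A$, so the first claim follows.

\medskip\noindent\textbf{Step 2: one window.} Let $D\ge1$ be an integer, and let $0\le j<k\le J$ with $k-j\le D$. The sum $\Sigma:=\sum_{j<l\le k}g_l$ is $\F_k$-measurable, centered given $\F_j$, and $A\sqrt D$-sub-Gaussian. Take $R=A\sqrt{2D\lambda}$. As $|F_k-F_j|\le1$,
\[
\E[F(X)\Sigma]=\E[(F_k-F_j)\Sigma]\le R\,\E|F_k-F_j|+\E(|\Sigma|-R)_+\le R\,\E|F_k-F_j|+2A\sqrt D\,e^{-\lambda}.
\]
Given $\F_j$, the blocks $j+1,\dots,k$ form a chain of the same kind. So Prop.~\ref{prop:cheeger} and \eqref{eq:gradFk} give
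\[
\E|F_k-F_j|\le AD^{1/6}(P_{j,k}+\E\|H_k\|),\qquad P_{j,k}:=\sum_{j<l\le k}\E p_l.
\]
We sum \eqref{eq:bismut} over the window. For a single $A$, which does not depend on $D$ or $\lambda$,
\begin{equation}\label{eq:window}
\sum_{j\le l<k}\E\|H_l\|\le AP_{j,k}+AD^{2/3}\sqrt\lambda\,\big(P_{j,k}+\E\|H_k\|\big)+A\sqrt D\,e^{-\lambda}.
\end{equation}

\medskip\noindent\textbf{Step 3: all windows.} Sum \eqref{eq:window} over $(j,k)=(t\vee0,(t+D)\wedge J)$, for the integers $1-D\le t\le J-1$. There are at most $JD$ such windows. Each $\E\|H_l\|$ with $l<J$ appears $D$ times on the left, and at most once on the right. Each $\E p_l$ appears in $D$ windows. As $H_J=0$, the finite quantity $\mathsf H:=\sum_k\E\|H_k\|$ satisfies
\[
D\,\mathsf H\le AD\Per(F)+AD^{2/3}\sqrt\lambda\,\big(D\Per(F)+\mathsf H\big)+AJD^{3/2}e^{-\lambda}.
\]
Choose $D=\lceil(2A\sqrt\lambda)^3\rceil$, so that $AD^{2/3}\sqrt\lambda\le D/2$. Then $\mathsf H\le(2A+D)\Per(F)+2A\sqrt D\,Je^{-\lambda}$.
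\end{proof}

\subsection{Proof of Th.~\ref{thm:main} and Cor.~\ref{cor:gen}}\label{sec:mainproof}

Assume for now that $\nabla\risk$ and $\nabla\er$ are $C^1$. For $\theta\in[0,1]$, the map $b_\theta:=-\nabla\risk+\theta\delta_S$ is a drift in the sense of App.~\ref{sec:lemmas}. Let $X^\theta$ be the uncontrolled chain with this drift, where $\beta$ is independent of $S$. Thus $X^0$ is the expected chain and $X^1$ the empirical one. Although $\delta_S$ need not be uniformly small, it is small along each $X^\theta$.

\begin{lemma}\label{lem:moments}
For all $\theta$, $i$ and $p\ge1$, we have $(\E\|\delta_S(X^\theta_i)\|^p)^{1/p}\le A\sqrt{p/n}$, the expectation being over $(S,\beta)$.
\end{lemma}

\begin{proof}
If $i\le i_1$, let $Z:=X^0$ and $j:=0$. Otherwise $i\in I_k$ with $k\ge2$. In that case, let $Z$ be the chain with drift $b_0$ that is steered to $X^\theta$ in block $k-1$ and uncontrolled elsewhere, and let $j:=o_{k-1}+q$. By Lems.~\ref{lem:gap} and \ref{lem:steer}, the control $c$ of $Z$ has energy at most $CB$. Girsanov's theorem given $S$, the Cauchy--Schwarz inequality and \eqref{eq:pinelis} show that, for every $l$,
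\[
\E\|\delta_S(Z_l)\|^p\le\big(\E\|\delta_S(X^0_l)\|^{2p}\big)^{1/2}\big(\E\,\Ec(c)^{-1}\big)^{1/2}\le\big(A\sqrt{p/n}\big)^p.
\]
We have $Z_j=X^\theta_j$, the two chains receive the same noise after step $j$, and $i-j\le2Bq$. Gr\"onwall's lemma gives $\|X^\theta_i-Z_i\|\le Ah\sum_{j\le l<i}\|\delta_S(Z_l)\|$. Since $\delta_S$ is $2M$-Lipschitz, Minkowski's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Th.~\ref{thm:main}]
\textbf{Step 1: the derivative in $\theta$.} Fix $\lambda\ge1$, and let $\rho^\theta_k:=h\sum_{i\in I_k}\|\delta_S(X^\theta_{i-1})\|$. By Lem.~\ref{lem:moments} with $p=\lambda$, there is $\rho=A\sqrt{\lambda/n}$ such that
\begin{equation}\label{eq:tail}
\E(\rho^\theta_k-\rho)_+\le\rho\,\E(\rho^\theta_k/\rho)^\lambda\le\rho e^{-\lambda}.
\end{equation}
Now fix $S$, and write $\E_\beta$ for the expectation over $\beta$. Let $\dot X^k$ be the derivative of $X^\theta$ when $\theta$ is varied in block $k$ only. For $i\in I_k$, the vector $\dot X^k_i$ is $\F_k$-measurable and has norm at most $A\rho^\theta_k$. The chain rule gives, for every test function $F$,
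\[
\frac d{d\theta}\E_\beta F(X^\theta)=\sum_{k=1}^J\E_\beta\Big[\sum_{i\in I_k}\nabla_iF(X^\theta)\cdot\dot X^k_i+H_k\cdot\dot X^k_{i_k}\Big].
\]
We bound $\rho^\theta_k$ by $\rho+(\rho^\theta_k-\rho)_+$, and use both parts of Prop.~\ref{prop:key} for the chain $X^\theta$. For some $r=A\lambda^{3/2}\rho\ge\rho$,
\begin{equation}\label{eq:derivative}
\Big|\frac d{d\theta}\E_\beta F(X^\theta)\Big|\le r\Per(F)+rJe^{-\lambda}+A(1+\Lip(F))\sum_k\E_\beta(\rho^\theta_k-\rho)_+.
\end{equation}

\medskip\noindent\textbf{Step 2: enlarging a set.} Let $\Ac\subset(\Rd)^N$ be closed and nonempty. By mollifying the distance to $\Ac$, we get a smooth function $\varrho$ with $|\varrho-\mathrm{dist}(\cdot,\Ac)|\le r$ and $\sum_i\|\nabla_i\varrho\|\le1$. Set $F^\theta:=1-\psi(\varrho/r-1-\theta)$. Then
\[
F^0\ge\one_\Ac,\qquad F^1\le\one_{\Ac^{4r}},\qquad\partial_\theta F^\theta\ge r\sum_i\|\nabla_iF^\theta\|,\qquad\Lip(F^\theta)\le2/r.
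\]
In the total derivative of $\E_\beta F^\theta(X^\theta)$, the term $\E_\beta\partial_\theta F^\theta$ compensates the first term of \eqref{eq:derivative}. Integrating over $\theta$ gives
\begin{equation}\label{eq:enlarge}
\Pb_\beta(X^0\in\Ac)\le\Pb_\beta(X^1\in\Ac^{4r})+\eta,\qquad\eta:=rJe^{-\lambda}+A\Big(1+\frac2r\Big)\int_0^1\sum_k\E_\beta(\rho^\theta_k-\rho)_+\,d\theta.
\end{equation}
The error $\eta$ does not depend on $\Ac$. By \eqref{eq:tail}, its mean over $S$ is at most $A(1+r)Je^{-\lambda}$.

\medskip\noindent\textbf{Step 3: the discrete algorithm.} We show that there is a shadow with precision $8r$. Under a common noise, \eqref{eq:euler} and its expected counterpart always stay within a constant $C$, by the proof of Lem.~\ref{lem:gap}. So we may assume $r\le C$. The mean of $\eta$ is then at most $AJe^{-\lambda}$, for some $A\ge2$ that does not depend on $\lambda$. Choose
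\[
J=\lceil T\rceil,\qquad B=1+\big\lceil(2\log(2J/\zeta))^{1-\alpha/2}\big\rceil,\qquad\lambda=\log(2AJ/\zeta).
\]
Then $Nh\ge T$, $B\le6\Lambda^{1-\alpha/2}$ and $\lambda\le C\Lambda$. The event of Lem.~\ref{lem:extract} fails with probability at most $\zeta/2$. Average \eqref{eq:enlarge} over $(\kappa,\omega)$, which is independent of $S$. For the iterates $W$ of \eqref{eq:euler} and their expected counterpart $Y$, we get
\[
\Pb(Y\in\Ac)\le\Pb(W\in\Ac^{4r}\mid S)+\bar\eta(S)\quad\text{for all closed }\Ac,\qquad\E\,\bar\eta(S)\le\zeta.
\]
By App.~\ref{sec:couplings}, there are couplings, measurable in $S$, under which the distance exceeds $8r$ with overall probability at most $\zeta$. The conditional law of $Y$ is the same for every $S$, so $Y$ is independent of $S$. Finally, $8r\le A\lambda^2/\sqrt n\le\varepsilon$ if the constant in \eqref{eq:main} is large enough.

\medskip\noindent\textbf{Step 4: limits.} Our conclusion passes to limits in the following sense. Take processes indexed by a countable set of times, with the product topology. Suppose that $(S,W^j)$ and $Y^j$ converge in law, that $Y^j$ is independent of $S$, and that $\Pb(\sup\|W^j-Y^j\|\le\varepsilon)\ge1-\zeta$. The joint laws of $(S,W^j,Y^j)$ are then tight. Any limit point keeps the independence, and keeps the probability bound because the event is closed.

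We apply this twice. Mollifying $\ell$ in $w$ preserves both assumptions and changes the gradients by a uniformly small amount. This removes the $C^1$ hypothesis for fixed $h$.

Next, take $h=2^{-j}T$, extend the iterates to piecewise constant paths, and use the dyadic multiples of $T$ as times. For a solution $W$ with drift $b$, Gr\"onwall's lemma bounds the error of the scheme on its grid by $e^{MT}\int_0^T\|b(W_s)-b(W_{h\lfloor s/h\rfloor})\|ds$. This tends to zero, since c\`adl\`ag paths are bounded and almost everywhere continuous. We obtain \eqref{eq:main} at dyadic times, including $T$, and then on $[0,T]$ by right continuity.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:gen}]
Let $\mathcal Y$ be the trajectory of the shadow. Take the first minimal $2\varepsilon$-cover of $\mathcal Y$, in a fixed enumeration of the finite sets of rational points. It is independent of $S$. By the sub-Gaussian tail bound and a union bound, with probability at least $1-\zeta$, we have $\risk-\er\le\sigma\sqrt{2\log(N_{2\varepsilon}(\mathcal Y)/\zeta)/n}$ at all its centers. On the event \eqref{eq:main}, each point of $\mathcal W$ is within $3\varepsilon$ of a center, and $N_{2\varepsilon}(\mathcal Y)\le N_\varepsilon(\mathcal W)$. It remains to note that $\risk-\er$ is $L$-Lipschitz.
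\end{proof}

\subsection{Proof of Th.~\ref{thm:lower}}

From now on, $c$ and $C$ are positive constants that depend only on $\alpha$. Let $\zb:=\frac1n\sum_iz_i$, and let $L^1$ be the first coordinate of the noise. The first coordinate $X=X^{\zb}$ of $W^S$ solves
\begin{equation}\label{eq:1d}
dX_t=(\zb-\Phi'(X_t))\,dt+dL^1_t,\qquad X_0=0.
\end{equation}

We will recover the sign of $\zb$ from any path close to $W^S$. A measurable map $\mathcal T$ from paths to $\{-1,0,1\}$ is an \emph{$r$-robust test} if, for each $S$ with $|\zb|\ge1/(2\sqrt n)$, the following has conditional probability at least $0.98$: all c\`adl\`ag paths within uniform distance $r$ of $W^S$ satisfy $\mathcal T=\sgn\zb$.

\begin{lemma}\label{lem:test}
If an $r$-robust test exists and $n$ is large, then $\Pb(\sup_{t\le T}\|W^S_t-Y_t\|>r)\ge1/4$ for every c\`adl\`ag $Y$ independent of $S$.
\end{lemma}

\begin{proof}
Condition on $|\zb|\ge1/(2\sqrt n)$. By the central limit theorem, this event has probability at least $0.6$ for large $n$. The sign of $\zb$ is then uniform and independent of $Y$, so it equals $\mathcal T(Y)$ with probability at most $1/2$. Hence the distance exceeds $r$ with conditional probability at least $0.48$.
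\end{proof}

By symmetry, it suffices to check our tests when $\zb\ge1/(2\sqrt n)$.

\subsubsection{The Case $T\le n$}\label{sec:lowershort}

Let $\tau:=c_0(T/n)^{\alpha/(2-\alpha)}$, with $c_0\le1$ to be chosen, and let $r:=\tau/(12\sqrt n)$. For a path $y$ with first coordinate $y^1$, set
\[
\xi_k(y):=y^1_{k\tau}-y^1_{(k-1)\tau}+\int_{(k-1)\tau}^{k\tau}\Phi'(y^1_t)\,dt,\qquad\mathcal T(y):=\sgn\sum_{1\le k\le T/\tau}\sgn\xi_k(y).
\]
If $y$ is within $r$ of $W^S$, then
\[
\xi_k(y)\ge\zb\tau-3r+L^1_{k\tau}-L^1_{(k-1)\tau}\ge\frac\tau{4\sqrt n}+L^1_{k\tau}-L^1_{(k-1)\tau}.
\]
The right-hand sides are independent. Each is positive with probability at least $\frac12+c\min\{1,\tau^{1-1/\alpha}/\sqrt n\}$, because $L^1_1$ has a symmetric, positive and continuous density. By Hoeffding's inequality, a strict majority of them is positive, except with probability
\[
\exp\big(-c\min\{T/\tau,\ T\tau^{1-2/\alpha}/n\}\big)\le\exp\big(-c\min\{c_0^{-1},c_0^{1-2/\alpha}\}\big).
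\]
For $c_0$ small, the test is $r$-robust. This proves the first line of Th.~\ref{thm:lower}, in every dimension. Using it on $[0,n]$ also proves the second line when $T/n$ is at most any given constant. We may therefore assume below that $T/n$ is large.

\subsubsection{Estimates for the Double Well}

\begin{lemma}\label{lem:1d}
The following holds uniformly in $\zb\in[-1,1]$.
\begin{enumerate}
\item[(i)] For each integer $t\ge1$, $X_t$ has a density which is at most $C$ on $\R$ and at least $c$ on $[-17,17]$.
\item[(ii)] Let $B\ge1$ be an integer. Let $f_k\in[-1,1]$ be a fixed function of $X_{(k-1)B}$ and of the increments of $(V,L^1)$ on $[(k-1)B,kB]$. Then $\operatorname{Var}(\sum_{k=2}^Jf_k)\le CJ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start \eqref{eq:1d} from a general point $x$. For $t\le1$, the Brownian bridge decomposition gives
\begin{equation}\label{eq:bridge}
L^1_t=\xi\,V_t/\sqrt{V_1}+U_t,
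\end{equation}
where $\xi$ is a standard Gaussian independent of $(V,U)$. Fix $(V,U)$. The difference of the solutions for two values of $\xi$ solves a linear equation with a coefficient in $[-1,1]$ and a monotone forcing. So $\xi\mapsto X_1$ has difference quotients between $e^{-1}\sqrt{V_1}$ and $e\sqrt{V_1}$. The density of $X_1$ is thus at most $e\,\E V_1^{-1/2}<\infty$.

With positive probability, $V_1\in[1,2]$ and $\sup|U|\le1$. In that case $|X_1|\le e(|x|+2)$ at $\xi=0$. Hence the density of $X_1$ is bounded below on $[-17,17]$, uniformly for $x$ in any bounded set.

Since $|\Phi'(x)-x|\le32$, we have $|X_t|\le e^{-t}|x|+33+|\int_0^te^{s-t}dL^1_s|$. The integral is symmetric $\alpha$-stable with a bounded scale. For $p=\alpha/4$, this gives $\E|X_t|^p\le e^{-pt}|x|^p+C$. The laws of $X_t$ started from $0$ are therefore tight, and the Markov property gives (i).

The same estimates verify the hypotheses of App.~\ref{sec:harris} for the time-one kernel, with $\mathcal V(x)=|x|^p$. The conditional mean of $f_k$ at time $(k-1)B$ is a bounded function of $X_{(k-1)B}$. So $|\operatorname{Cov}(f_j,f_k)|\le Ce^{-c(k-1-j)}$ for $j<k$, which gives (ii).
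\end{proof}

Call the interval $[(k-1)B,kB]$ \emph{quiet} if $V$ increases by less than $1/B$ on each of its $B$ unit intervals. Denote this event by $Q_k$ and its probability by $\pi$. Cut $[0,1]$ into $j=\lceil B^{\alpha/(2-\alpha)}\rceil$ equal pieces. If $V$ increases by less than $j^{-2/\alpha}$ on each, then $V_1<1/B$. By scaling, $\Pb(V_1<1/B)\ge\Pb(V_1<1)^j$, and so
\begin{equation}\label{eq:quiet}
\pi\ge\exp\big(-CB^{2/(2-\alpha)}\big).
\end{equation}

\begin{lemma}\label{lem:bias}
For $k\ge2$ and $\zb,r\in(0,1]$, we have $\Pb(X^{\zb}_{kB}>r\mid Q_k)\ge\frac12+c\zb-Cre^{-B}$.
\end{lemma}

\begin{proof}
Write $s=(k-1)B$ and $t=kB$. Let $\phi$ be the flow of \eqref{eq:1d} from time $s$ to time $t$. It is an increasing bijection, with difference quotients in $[e^{-B},e^B]$. The pair $(\phi,Q_k)$ is independent of $X^{\zb}_s$.

Let $\mathcal C$ be the event that $L^1$ has oscillation at most $5$ on each of the $B$ unit intervals. The Brownian maximal inequality gives $\Pb(\mathcal C^c\mid Q_k)\le2Be^{-25B/8}\le e^{-2B}$. For $y\in[0,1]$, the solution of $dx=(\zb+x)\,du+dL^1$ that ends at $x_t=y$ is
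\[
x_u=e^{u-t}y-\zb(1-e^{u-t})-\int_{(u,t]}e^{u-v}\,dL^1_v.
\]
On $\mathcal C$, integration by parts on each unit interval bounds the integral by $5(1+\sum_{j\ge0}e^{-j})\le15$. So $x$ stays in $[-16,16]$, where it solves \eqref{eq:1d}. With $x^*:=\phi^{-1}(0)$, we conclude that on $\mathcal C$,
\[
|x^*|\le16,\qquad\phi^{-1}(r)-x^*=re^{-B}.
\]
Outside $\mathcal C$, the last difference is at most $re^B$. The upper bound of Lem.~\ref{lem:1d}(i) now gives
\begin{equation}\label{eq:thin}
\Pb(0<X^{\zb}_t\le r\mid Q_k)\le C\,\E[\phi^{-1}(r)-x^*\mid Q_k]\le2Cre^{-B}.
\end{equation}

Next, let $X^0$ solve \eqref{eq:1d} with $\zb=0$ and the same noise. By symmetry, $\Pb(X^0_t>0\mid Q_k)=\frac12$. By comparison, $X^{\zb}_u-X^0_u\ge\zb(1-e^{-u})$ for all $u$. In particular, $X^0_t>0$ implies $X^{\zb}_t>0$.

If $X^{\zb}_s\in(x^*,x^*+\zb/2)$, then $X^{\zb}_t>0$. In the same case $X^0_s<x^*$, and hence $X^0_t\le\phi(X^0_s)<0$. Given $Q_k$, this case has probability at least $c\zb$, by the lower bound of Lem.~\ref{lem:1d}(i) and $\Pb(\mathcal C\mid Q_k)\ge\frac12$. Thus $\Pb(X^{\zb}_t>0\mid Q_k)\ge\frac12+c\zb$. Subtracting \eqref{eq:thin} ends the proof.
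\end{proof}

\subsubsection{The Case of Large $T/n$}

Let $B:=\lfloor c_1\log^{1-\alpha/2}(T/n)\rfloor\ge1$, where $c_1$ is so small that \eqref{eq:quiet} gives $\pi\ge(n/T)^{1/4}$. Put
\[
J:=\lfloor T/B\rfloor,\qquad r:=c_2\min\{1,e^B/\sqrt n\},\qquad f_k:=\one_{Q_k}\big(\one\{X_{kB}>r\}-\tfrac12\big).
\]
For $c_2\le1$ small and $\zb\ge1/(2\sqrt n)$, Lem.~\ref{lem:bias} gives $\E f_k\ge c\pi/\sqrt n$ for $k\ge2$. By Lem.~\ref{lem:1d}(ii) and Chebyshev's inequality,
\[
\Pb\Big(\sum_{k=2}^Jf_k\le0\Big)\le\frac{Cn}{J\pi^2}\le CB\sqrt{n/T}\le0.01
\]
once $T/n$ is large. Outside this event, a strict majority of the quiet intervals with $2\le k\le J$ end with $X_{kB}>r$.

It remains to locate the quiet intervals from a perturbed path $y$. Let $y^\perp$ and $L^\perp$ be the last $d-1$ coordinates of $y$ and $L^\alpha$, and set
\[
s_j(y):=(d-1)^{-1/2}\Big\|y^\perp_j-y^\perp_{j-1}+\int_{j-1}^jy^\perp_t\,dt\Big\|.
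\]
For all $y$ within distance $1$ of $W^S$, this differs from $\|L^\perp_j-L^\perp_{j-1}\|/\sqrt{d-1}$ by at most $3/\sqrt{d-1}$. By \eqref{eq:sub} and the law of large numbers, the latter ratio tends to $\sqrt{V_j-V_{j-1}}$ as $d\to\infty$. The law of $V_1$ has no atom. So, for $d\ge d_0(\alpha,n,T)$ and with probability at least $0.99$, the following holds for all such $y$ and all $j\le T$: we have $s_j(y)^2<1/B$ exactly when $V_j-V_{j-1}<1/B$.

Let $\mathcal T(y)$ be the sign of $\sum_k\sgn y^1_{kB}$, summed over the $k\in\{2,\dots,J\}$ that this rule declares quiet. This test is $r$-robust, and Lem.~\ref{lem:test} completes the proof of Th.~\ref{thm:lower}. \qed

\subsection{Proofs of the Additional Results}

\begin{proof}[Proof of Prop.~\ref{prop:sync}]
With probability tending to one, $\zb\ne0$. By symmetry we assume $\zb\ge1/n$. The first coordinates of $W^S$ and $Y$ are $X^{\zb}$ and $X^0$, and $\Delta:=X^{\zb}-X^0\ge0$. Let $B:=\lceil\log(2n+2)\rceil$. Suppose that $X^0$ stays in $[-15,15]$ during an interval of length $B$, and that $\Delta<1$ there. Then $\Delta'=\zb+\Delta$, so $\Delta$ reaches $\zb(e^B-1)>1$, a contradiction. It therefore suffices to find an interval of length $B$ during which $|X^0|\le15$.

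Start from $|x|\le1$, and use \eqref{eq:bridge} on the event that $V_1\in[1,2]$ and $\sup|U|\le1$. The solution of $dx_t=x_t\,dt+dL^1_t$ satisfies
\[
e^{-t}x_t=\Big(x+\frac\xi{\sqrt{V_1}}\int_0^te^{-s}dV_s\Big)+\int_0^te^{-s}dU_s.
\]
The last integral lies in $[-1,1]$. For $\xi$ in an interval of probability at least $c$, we have $|x_1|\le1$. The bracket is monotone in $t$, so it then stays within $1+e^{-1}$ of zero. Hence $|x_t|\le7$ on $[0,1]$, and $x$ solves \eqref{eq:1d} with $\zb=0$.

By Lem.~\ref{lem:1d}(i) and the Markov property, $X^0$ stays in $[-15,15]$ during $[(k-1)B,kB]$ with probability at least $c^{B+1}$, for each $k\ge2$. This is at least a fixed negative power of $n$. By Lem.~\ref{lem:1d}(ii) and Chebyshev's inequality, one of the first $n^C$ intervals succeeds with probability tending to one, if $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:linear}]
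Use the test of App.~\ref{sec:lowershort} with $\Phi=0$, $\tau=12\sqrt n$ and $r=1$. For $\zb\ge1/(2\sqrt n)$, we have $\xi_k(y)\ge4+L^1_{k\tau}-L^1_{(k-1)\tau}$. This is positive with probability at least $\frac12+cn^{-1/(2\alpha)}$. By Hoeffding's inequality, $Cn^{1/\alpha}$ intervals make the test $1$-robust, and Lem.~\ref{lem:test} applies.
\end{proof}

\end{document}
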